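# A Short Proof of Column-Wise Independence in Fully-Observed Variational Bayesian Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian matrix factorization (VBMF) replaces the posterior of two factor matrices by a distribution under which they are independent. For a fully-observed matrix with isotropic Gaussian noise and diagonal Gaussian priors, Nakajima, Sugiyama and Babacan showed that the free energy is minimized by diagonal posterior covariances. Their argument perturbs a minimizer by two families of orthogonal matrices, and it needs further work when the prior is degenerate. In this paper, we replace that argument by one cancellation in the stationarity equations. The cancellation shows that one posterior precision matrix is an affine function of the other, and the symmetry of the two matrices then gives the theorem. The proof treats degenerate and non-degenerate priors together. It also shows that every stationary point, optimal or not, has diagonal covariances up to a symmetry of the prior.

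## 1 Introduction

Matrix factorization (MF) describes an observed matrix as a low-rank product plus noise. We consider the case in which all entries are observed, which includes probabilistic principal component analysis (PCA). The Bayes posterior of this model is intractable, and the variational Bayesian (VB) approximation is a common substitute [6].

Standard VBMF only requires the two factors to be independent. Its variant simpleVB requires all their columns to be independent, and it can be solved in closed form [4]. Nakajima, Sugiyama and Babacan [1] found that the extra requirement costs nothing: diagonal covariances minimize the VB free energy.

The proof sketched in [1] assumes a non-degenerate prior. It places a minimizer in two families indexed by orthogonal matrices, and in each family it uses a lemma on minimizing a trace over the orthogonal group. The complete proofs in the journal version [2] and the monograph [3] follow this plan, with separate cases according to which products of prior variances coincide.¹ We know of no other proof.

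The main contribution of this paper is a proof with no perturbation, no trace lemma and no separate argument for degenerate priors. We expand the product of the two posterior precision matrices in two ways and cancel a common term. Beyond this, we need only the spectral theorem and the existence of a minimum on a compact set.

The ingredients have precedents.

- The cancellation is a VB form of the *balancedness* computation for linear networks [7, 8, 9, 10]. Scalar relations of the same kind occur in the component-wise analysis of VBMF [4, 5].
- Bao et al. [11] used plane rotations to show that distinct regularization weights align the stationary points of a linear autoencoder with the coordinate axes.
- Optimizing a VB objective over transformations of the latent space is known to produce diagonal second moments [12, 13].

What we add is the matrix identity (8) below and the observation that it yields the theorem of [1] directly.

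¹ Our descriptions of the arguments in [2, 3, 4, 5, 12] are from memory. No proof below depends on them.

## 2 Formulation

In this section, we recall the model and the two approximations, keeping the notation of [1].

### 2.1 Probabilistic Matrix Factorization

Let $Y\in\mathbb R^{L\times M}$ be observed. The factors $A\in\mathbb R^{M\times H}$ and $B\in\mathbb R^{L\times H}$ follow the model

$$
p(Y|A,B)\propto e^{-\|Y-BA^\top\|^2/(2\sigma^2)},\qquad
p(A)\propto e^{-\operatorname{tr}(AC_A^{-1}A^\top)/2},\qquad
p(B)\propto e^{-\operatorname{tr}(BC_B^{-1}B^\top)/2}.
$$

Here $\|\cdot\|$ is the Frobenius norm, $\sigma^2>0$, and $C_A,C_B$ are diagonal and positive definite. The sizes $L,M,H$ are arbitrary. We write

$$
C=C_AC_B=\operatorname{diag}(c_1,\dots,c_H),
$$

and number the columns so that $c_1\ge\dots\ge c_H$. We call $C$ *non-degenerate* if the $c_h$ are distinct.

### 2.2 Variational Bayesian Approximation

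VB minimizes the free energy

$$
\big\langle\log r(A,B)-\log p(Y|A,B)p(A)p(B)\big\rangle_r
$$

over distributions $r=r_A(A)r_B(B)$, where $\langle\cdot\rangle_r$ denotes expectation. With $r_B$ fixed, the best $r_A$ is proportional to $p(A)\exp\langle\log p(Y|A,B)\rangle_{r_B}$. This is a Gaussian with independent rows that share one covariance matrix. The same is true of $r_B$.

It therefore suffices to optimize the means $\hat A,\hat B$ and the symmetric positive definite $H\times H$ row covariances $\Sigma_A,\Sigma_B$. Put

$$
P=\hat A^\top\hat A+M\Sigma_A,\qquad Q=\hat B^\top\hat B+L\Sigma_B.
$$

Up to a constant depending only on $L,M,H$, the free energy $F$ (Eq.(13) of [1]) is given by

$$
\begin{aligned}
2F={}&LM\log\sigma^2+M\log\frac{|C_A|}{|\Sigma_A|}+L\log\frac{|C_B|}{|\Sigma_B|}+\operatorname{tr}(C_A^{-1}P+C_B^{-1}Q)\\
&+\sigma^{-2}\Big\{\|Y\|^2-2\operatorname{tr}(\hat A^\top Y^\top\hat B)+\operatorname{tr}(PQ)\Big\}.
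\end{aligned}\tag{1}
$$

The expression in braces equals $\langle\|Y-BA^\top\|^2\rangle_r$, so it is non-negative.

Differentiation gives

$$
\frac{\partial F}{\partial\Sigma_A}=\frac M2\big(C_A^{-1}+\sigma^{-2}Q-\Sigma_A^{-1}\big),\qquad
\frac{\partial F}{\partial\hat A}=\hat A\big(C_A^{-1}+\sigma^{-2}Q\big)-\sigma^{-2}Y^\top\hat B,
$$

and likewise for the other factor. Hence a point is stationary exactly when the usual VB equations hold:

$$
\sigma^2\Sigma_A^{-1}=\hat B^\top\hat B+L\Sigma_B+\sigma^2C_A^{-1},\tag{2}
$$

$$
\sigma^2\Sigma_B^{-1}=\hat A^\top\hat A+M\Sigma_A+\sigma^2C_B^{-1},\tag{3}
$$

$$
\sigma^2\hat A\Sigma_A^{-1}=Y^\top\hat B,\qquad \sigma^2\hat B\Sigma_B^{-1}=Y\hat A.\tag{4}
$$

As noted in [1], any non-singular matrix $T$ defines a change of latent coordinates:

$$
\begin{aligned}
\hat A&\to\hat AT^\top,&\Sigma_A&\to T\Sigma_AT^\top,&C_A&\to TC_AT^\top,\\
\hat B&\to\hat BT^{-1},&\Sigma_B&\to T^{-\top}\Sigma_BT^{-1},&C_B&\to T^{-\top}C_BT^{-1}.
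\end{aligned}\tag{5}
$$

Since $P\to TPT^\top$ and $Q\to T^{-\top}QT^{-1}$, every term of Eq.(1) is unchanged. In particular, stationary points are mapped to stationary points.

We call two points *equivalent* if they are related by a $T$ that leaves $C_A$ and $C_B$ fixed. Equivalent points have the same free energy and the same estimate $\hat B\hat A^\top$. When $C_A=I_H$, such a $T$ is an orthogonal matrix commuting with $C$. It thus acts within the degenerate subspaces of $C$, as in [1].

### 2.3 SimpleVB Approximation

SimpleVB minimizes the same free energy over distributions under which all columns of $A$ and $B$ are independent. A Gaussian distribution of the form above has this property exactly when $\Sigma_A$ and $\Sigma_B$ are diagonal. In that case we call the point $(\hat A,\hat B,\Sigma_A,\Sigma_B)$ *diagonal*.

## 3 Diagonal Solution of VBMF under Matrix-wise Independence

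The first sentence of the following theorem is Theorem 1 of [1]. The rest extends the description of the minimizers given there to all stationary points.

**Theorem 1** *The free energy (1) attains its global minimum at a point with diagonal $\Sigma_A$ and $\Sigma_B$. Moreover, every stationary point is equivalent to a diagonal one, and it is itself diagonal if $C_AC_B$ is non-degenerate.*

The idea is to eliminate $Y$, $\hat A$ and $\hat B$ from the stationarity equations.

**(Proof of Theorem 1)** Apply the transformation (5) with the diagonal matrix $T=C_A^{-1/2}$. It preserves diagonality and equivalence, so we may assume that $C_A=I_H$ and $C_B=C$.

Take any stationary point. By Eq.(4),

$$
\hat A^\top\hat A\,\Sigma_A^{-1}=\sigma^{-2}\hat A^\top Y^\top\hat B=\Sigma_B^{-1}\hat B^\top\hat B.\tag{6}
$$

Multiply Eq.(2) by $\Sigma_B^{-1}$ from the left, and Eq.(3) by $\Sigma_A^{-1}$ from the right. Both left-hand sides become $\sigma^2\Sigma_B^{-1}\Sigma_A^{-1}$, so

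$$
\Sigma_B^{-1}\hat B^\top\hat B+LI_H+\sigma^2\Sigma_B^{-1}
=\hat A^\top\hat A\,\Sigma_A^{-1}+MI_H+\sigma^2C^{-1}\Sigma_A^{-1}.\tag{7}
$$

The first terms cancel by Eq.(6), which leaves

$$
\boxed{\ \Sigma_B^{-1}=C^{-1}\Sigma_A^{-1}+\frac{M-L}{\sigma^2}\,I_H.\ }\tag{8}
$$

Since $\Sigma_B^{-1}$ is symmetric, so are $C^{-1}\Sigma_A^{-1}$ and its inverse $\Sigma_AC$. This means that

$$
(c_h-c_{h'})(\Sigma_A)_{hh'}=0\qquad\text{for all }h,h'.
$$

Thus $\Sigma_A$ is block diagonal, with one block for each distinct value of $c_h$. Diagonalize each block by an orthogonal matrix, and let $T$ be the direct sum of these matrices. Then (5) fixes $I_H$ and $C$, and it makes $\Sigma_A$ diagonal. By Eq.(8), it makes $\Sigma_B$ diagonal too. If $C$ is non-degenerate, the blocks have size one and we can take $T=I_H$.

It remains to see that a minimizer exists. Drop the non-negative braces in Eq.(1), and put $\varepsilon=\min(1,1/c_1)$. We obtain

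$$
2F\ge\text{const}+\varepsilon\big(\|\hat A\|^2+\|\hat B\|^2\big)
+M\sum_{h}(\varepsilon\lambda_h-\log\lambda_h)+L\sum_h(\varepsilon\mu_h-\log\mu_h),
$$

where $\lambda_h$ and $\mu_h$ are the eigenvalues of $\Sigma_A$ and $\Sigma_B$. The function $\varepsilon t-\log t$ is bounded below, and it tends to infinity as $t\to0$ or $t\to\infty$. So the sublevel sets of $F$ are compact, and a minimizer exists. It is stationary because the domain is open, and hence it is equivalent to a diagonal minimizer. $\square$

Theorem 1 holds for each value of the hyperparameters. It therefore carries over to the empirical Bayesian scenario, where they are estimated as well.

**Corollary 1** *VB and simpleVB have the same minimum free energy. If $\sigma^2>0$ and the positive diagonal matrices $C_A,C_B$ are also optimized, the two infima agree, and any VB minimizer is equivalent to a simpleVB minimizer.*

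**(Proof of Corollary 1)** For fixed hyperparameters, the simpleVB family is contained in the VB family, and by Theorem 1 it contains a VB minimizer. So the two minima agree, and so do their infima over the hyperparameters. A joint minimizer minimizes Eq.(1) for its own hyperparameters, so Theorem 1 applies to it. $\square$

The text of [1] also states that the optimal covariances are unique for non-degenerate $C$, and it obtains the analytic solution by quoting [4]. Neither fact is needed for Theorem 1. For completeness, the Appendix derives both from Eq.(8) without using [4]. The form of the solution below is due to [5].

**Corollary 2** *Let $\gamma_1\ge\gamma_2\ge\cdots$ be the singular values of $Y$, with right and left singular vectors $\omega_{a_h}$ and $\omega_{b_h}$. For fixed hyperparameters, some global minimizer of Eq.(1) satisfies*

$$
\hat B\hat A^\top=\sum_{h\le H,\ \gamma_h>0}\hat\gamma_h\,\omega_{b_h}\omega_{a_h}^\top,\qquad
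\hat\gamma_h=\max\left\{0,\ \gamma_h-\frac{\sigma^2}{2\gamma_h}\left(L+M+\sqrt{(M-L)^2+\frac{4\gamma_h^2}{c_h}}\right)\right\}.
$$

*If $C$ is non-degenerate, all global minimizers have the same $\Sigma_A$ and the same $\Sigma_B$.*

## 4 Illustration in Probabilistic PCA

In this section, we illustrate the two situations of Theorem 1 with an example that can be checked by hand. Probabilistic PCA is the case $C_A=I_H$. Let $L=M=H=2$, $\sigma^2=1$ and $Y=\operatorname{diag}(6,4)$. The minimizers below come from the construction in the Appendix.

For the non-degenerate prior $C_B=\operatorname{diag}(4,1)$, every minimizer has

$$
\Sigma_A^{-1}=\operatorname{diag}(12,4),\qquad \Sigma_B^{-1}=\operatorname{diag}(3,4),
$$

in agreement with Eq.(8).

For the degenerate prior $C_B=I_2$, one minimizer has $\Sigma_A^{-1}=\Sigma_B^{-1}=\operatorname{diag}(6,4)$. A rotation by $45^\circ$ gives an equivalent minimizer with

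$$
\Sigma_A^{-1}=\Sigma_B^{-1}=\begin{pmatrix}5&1\\1&5\end{pmatrix}.
$$

Thus, for degenerate priors, the words "equivalent to" in Theorem 1 cannot be removed.

## 5 Conclusion and Discussion

We have derived the column-wise independence of fully-observed VBMF from the identity (8). The identity holds at every stationary point and does not involve the data. Consequently, for a non-degenerate prior, even the suboptimal fixed points of the standard VB iteration are column-wise independent.

For priors that are correlated across columns, [1] notes that the analysis applies whenever some $T$ in (5) diagonalizes both $C_A$ and $C_B$. Such a $T$ always exists for positive definite $C_A$ and $C_B$. One can take $T=\Omega C_A^{-1/2}$, where $\Omega$ is orthogonal and $\Omega C_A^{1/2}C_BC_A^{1/2}\Omega^\top$ is diagonal. Theorem 1 then holds in the new coordinates.

Our proof uses full observation through the fact that all rows of a factor share one covariance matrix. With missing entries, the covariances vary from row to row and Eqs.(2)–(4) change. We make no claim about that setting.

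## Appendix: Proof of Corollary 2

As before, assume that $C_A=I_H$. Replacing $(Y,\hat B,\Sigma_B,C_B)$ by $(Y/\sigma,\hat B/\sigma,\Sigma_B/\sigma^2,C_B/\sigma^2)$, we may also assume that $\sigma=1$. Extend the list of singular values by zeros, and put $d=M-L$. For $g>0$, define

$$
y_h(g)=\frac{d+\sqrt{d^2+4g/c_h}}2,\qquad x_h(g)=\frac g{y_h(g)},\qquad k_h(g)=g-L-y_h(g).
$$

Here $y_h$ is the positive root of $y(y-d)=g/c_h$. Both $y_h$ and $x_h=c_h(y_h-d)$ are positive, strictly increasing and unbounded.

The function $k_h=(x_h-1)y_h-L$ is negative for $g\le L$ and wherever $x_h\le1$. Where $x_h\ge1$, it increases strictly to infinity. It therefore has a single zero $\tau_h$, at which it changes from negative to positive. Also $k_1(g)\ge\dots\ge k_H(g)$, with strict inequalities if $C$ is non-degenerate.

*Diagonal stationary points.* At such a point, let $g_h$ be the $h$-th diagonal entry of $\Sigma_A^{-1}\Sigma_B^{-1}$. By Eq.(8),

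$$
\Sigma_A^{-1}=\operatorname{diag}(x_h),\qquad\Sigma_B^{-1}=\operatorname{diag}(y_h),\tag{9}
$$

where each function is evaluated at $g_h$. Let $\hat a_h$ and $\hat b_h$ be the columns of $\hat A$ and $\hat B$. Given Eq.(9), Eqs.(2)–(4) become

$$
\hat B^\top\hat B=\operatorname{diag}(k_h/y_h),\quad
\hat A^\top\hat A=\operatorname{diag}(k_h/x_h),\quad
Y^\top\hat b_h=x_h\hat a_h,\quad Y\hat a_h=y_h\hat b_h.\tag{10}
$$

Hence $g_h\ge\tau_h$. Moreover, the columns $\hat a_h$ with $g_h>\tau_h$ are non-zero orthogonal eigenvectors of $Y^\top Y$ with eigenvalues $g_h$.

One solution of Eqs.(9) and (10) is

$$
g_h^*=\max(\gamma_h^2,\tau_h),\qquad
\hat a_h=\sqrt{k_h/x_h}\;\omega_{a_h},\qquad
\hat b_h=\sqrt{k_h/y_h}\;\omega_{b_h},\tag{11}
$$

where both columns are zero if $\gamma_h^2\le\tau_h$. For $\gamma_h>0$, its weight on $\omega_{b_h}\omega_{a_h}^\top$ is $\max\{0,k_h(\gamma_h^2)\}/\gamma_h$. After undoing the scaling, this is the stated $\hat\gamma_h$.

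*Their free energy.* At a diagonal stationary point we have $P=\operatorname{diag}(y_h-1/c_h)$, $Q=\operatorname{diag}(x_h-1)$ and $\hat a_h^\top Y^\top\hat b_h=k_h$. Substituting these into Eq.(1) gives

$$
2F=\text{const}+\sum_h\varphi_h(g_h),\qquad
\varphi_h(g)=M\log g-d\log y_h(g)-g+2y_h(g).
$$

Differentiating $y_h(y_h-d)=g/c_h$ gives $(2-d/y_h)\,y_h'=(y_h-d)/g$. Hence $\varphi_h'(g)=-k_h(g)/g$, and

$$
2F=\text{const}-\int_0^\infty\sum_{h\in S(g)}k_h(g)\,\frac{\mathrm dg}g,\qquad
S(g)=\{h:\tau_h<g<g_h\}.\tag{12}
$$

The constant is the same for all diagonal stationary points.

*Comparison.* Fix $g>0$. The indices with $k_h(g)>0$ form an initial segment $\{1,\dots,n\}$, which contains $S(g)$. Let $m$ be the number of eigenvalues of $Y^\top Y$ that exceed $g$, counted with multiplicity. The orthogonality of the $\hat a_h$ gives $|S(g)|\le m$.

The sum in Eq.(12) is therefore largest for $S^*(g)=\{1,\dots,\min(m,n)\}$, which is exactly the set given by the point (11). So this point minimizes $F$ among diagonal stationary points. By Theorem 1, it is a global minimizer.

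If $C$ is non-degenerate, then $k_1(g)>\dots>k_n(g)>0$, so $S^*(g)$ is the only maximizing set. Every global minimizer is then a diagonal stationary point with $S(g)=S^*(g)$ for almost all $g$. The intervals $(\tau_h,g_h)$ and $(\tau_h,g_h^*)$ thus have equal length, so $g_h=g_h^*$. Eq.(9) now determines both covariances. $\square$
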